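\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\emin}{\operatorname{eig}_{\min}}

\begin{document}

\title{Sharp Conditioning of Chen-Fliess Series under H\"older Continuous Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Chen-Fliess model is fitted to data through the linear map that sends its generating series to the output produced by a test input. This paper determines how ill-conditioned that map must be when the input has $m\geq1$ channels, is of H\"older class $C^\alpha$, $\alpha>0$, and is small enough for the series to converge. Its $n$th approximation number is at most $\exp(-(1+o(1))(\ln n)^2/(2\ln\lambda))$, where $\lambda^{1+\alpha}=\lambda^\alpha+m$, and a single input built from self-similar pulse trains attains this rate. The square of this rate is the best possible smallest Gram eigenvalue of $n$ iterated integrals along one input with a given $C^\alpha$ bound, and it is reached by ordering words according to a weight. For $0<\alpha\leq1$, the customary truncation at word length $J$ is strictly worse. Its best smallest eigenvalue is $(m+1)^{-(\gamma+o(1))J^2}$ with $\gamma=1+\alpha m/(m+1)$.
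\end{abstract}

\tableofcontents

\section{Introduction}

An identification experiment applies an input to a plant, records the output, and adjusts the parameters of a model until the two responses agree. Continuity of the model ensures that good parameters give a good response. The experimenter also needs the converse, and this depends on the input. A real actuator adds a constraint, since it can only follow signals with a bounded rate of change or some other degree of smoothness. One would like to know what this constraint costs and which parameters are still worth estimating.

For Chen-Fliess series \cite{Fliess}, convergence on balls of $L_{\mathfrak p}$ inputs was established in \cite{GW}. Dahmen, Gray and Schmeding \cite{DGS} showed that the series to output map is bounded on the Banach spaces $\ell_{\infty,M}$ and depends continuously on the input. One of their applications is least-squares identification of a series truncated by word length, as in \cite{GVD}. Work on the converse has mostly concerned injectivity. Sussmann \cite{Sussmann79} proved that each analytic system has an input that distinguishes all its distinguishable states. Sontag and Wang \cite{SW} showed that one $C^\infty$ input can serve for all analytic systems, while no analytic input can. Recent results include generic one-shot identifiability of dictionary models \cite{BHOT} and linear independence of iterated integrals of time-augmented paths \cite{DT,BJA}. On the quantitative side, Ferrucci, Perr\'ee and Lyons \cite{FPL} balance the mesh of a partition against the truncation order when a path is stored through its iterated integrals. No sharp conditioning rate for a H\"older class of inputs appears to have been published.

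The goal here is to find such rates, and thereby to show how far the continuity theorem of \cite{DGS} can be strengthened for these inputs. For every $\alpha>0$, boundedness improves to compactness with approximation numbers of order $\exp(-(\ln n)^2/(2\ln\lambda))$, and an example shows that the constant in the exponent is optimal. The number $\lambda$ is the growth rate of the words when the drift letter has weight $1$ and each input letter has weight $1+\alpha$. Selecting regressors by this weight gives the best conditioned models to leading order. For $0<\alpha\leq1$, the exact exponent for truncation by length is also found, and it is strictly larger. The upper bounds use a separate sampling grid for each word and multiply the resulting gains. The principle of iterating a small gain is that of Koch, R\"uland and Salo \cite{KRS}. Weighted words are familiar from local controllability \cite{Sussmann87} and stochastic Taylor expansions \cite{KP}.

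Section~2 fixes the notation. Section~3 introduces the weights, a calculus for derivatives of the output, and the extremal input. The three main theorems are stated and proved in Section~4, followed by examples. Section~5 gives the conclusions.

\section{Chen-Fliess Series}

Let $X=\{x_0,x_1,\ldots,x_m\}$ with $m\geq1$, and put $d=m+1$. The set of all words is $X^*$, and $X^{\leq J}$ contains those of length $|\eta|\leq J$. A series is written $c=\sum_\eta(c,\eta)\eta$. Coefficients are real, since several outputs can be treated one at a time. The pairing $(c,c')=\sum_\eta(c,\eta)(c',\eta)$ is used when it converges absolutely. The usual norms of the coefficient sequence are $|c|_1$, $|c|_2$ and $|c|_\infty$, the first being submultiplicative under concatenation. Vectors in $\R^m$ carry the maximum norm. As in \cite{DGS}, $\ell_{\infty,M}$ is the Banach space with norm
\[
\|c\|_M=\sup_\eta\frac{|(c,\eta)|}{M^{|\eta|}|\eta|!},\qquad\text{so that}\quad \|c\|_M\leq e^{1/M}|c|_\infty .
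\]

For $u\in L_1^m[0,T]$, put $u_0=1$, $E_\emptyset[u]=1$ and
\[
E_{x_i\eta}[u](t,t_0)=\int_{t_0}^tu_i(\tau)E_\eta[u](\tau,t_0)\,d\tau .
\]
The \emph{Chen series} is $P[u](t,t_0)=\sum_\eta E_\eta[u](t,t_0)\eta$, and $t_0=0$ is omitted. It satisfies \cite{Chen}
\begin{equation}\label{chen}
\dot P=\Big(x_0+\sum_{i=1}^mu_ix_i\Big)P,\qquad P(t,t_0)=P(t,t_1)P(t_1,t_0).
\end{equation}
The Chen-Fliess series of $c$ is $F_c[u](t)=(c,P[u](t))$.

Let $L=L(u)=T+\sum_{i=1}^m\|u_i\|_1$. Iterating the differential equations for $P$ and $P^{-1}$ shows that in either series the coefficients of the words of length $k$ have absolute sum at most $L^k/k!$. In particular, $|P^{\pm1}|_1\leq e^L$. If $ML<1$ and $|\eta|=k$, then
\begin{equation}\label{shift}
|(c,\eta P[u](t))|\leq\|c\|_M\sum_{i\geq0}M^{k+i}(k+i)!\frac{L^i}{i!}=\frac{M^kk!\,\|c\|_M}{(1-ML)^{k+1}}.
\end{equation}
The convergence is uniform in $t$, so these functions can be differentiated termwise by means of \eqref{chen}. The case $k=0$ shows that
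\[
\Psi(u)\colon\ell_{\infty,M}\to L_{\mathfrak q}[0,T],\qquad c\mapsto F_c[u],
\]
is bounded for $1\leq\mathfrak q\leq\infty$. The hypothesis $ML<1$ follows from the condition $\max\{\|u\|_1,T\}<1/(M(m+1))$ used in \cite{DGS}.

Two measures of conditioning are considered. The \emph{approximation number} $a_n(\Psi(u))$ is the distance in operator norm from $\Psi(u)$ to the bounded operators of rank at most $n$. For a finite set $\cS$ of words, the \emph{Gram matrix} is
\[
\Gamma(\cS,u)=\Big(\int_0^TE_\eta[u](t)E_\xi[u](t)\,dt\Big)_{\eta,\xi\in\cS}.
\]
Its quadratic form is $p\mapsto\|F_p[u]\|_2^2$ on the polynomials supported in $\cS$, and $\emin$ denotes its smallest eigenvalue.

\section{H\"older Inputs and Weighted Words}

Write $\alpha=s+\beta$ with $s\in\mathbb N_0$ and $0<\beta\leq1$. An input belongs to $C^\alpha[0,T]$ if its $s$th derivative has finite $\beta$-H\"older seminorm $[u^{(s)}]_\beta$. Thus $\alpha=1$ means Lipschitz. The norm $\|u\|_{C^\alpha}$ is the maximum of this seminorm and $\|u^{(k)}\|_\infty$, $0\leq k\leq s$.

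\subsection{Weights and dilations}

Set $w(x_0)=1$ and $w(x_i)=1+\alpha$ for $i\geq1$. The \emph{weight} $w(\eta)$ of a word is the sum of the weights of its letters. For $h>0$, dilate inputs by $(\delta_hu)(t)=h^\alpha u(t/h)$ and words by $\delta_h\eta=h^{w(\eta)}\eta$. Then $\delta_h$ preserves $[u^{(s)}]_\beta$, and
\begin{equation}\label{dil}
P[\delta_hu](ht)=\delta_hP[u](t).
\end{equation}
Let $\lambda>1$ be the unique root of
\begin{equation}\label{root}
\lambda^{-1}+m\lambda^{-1-\alpha}=1 .
\end{equation}
This is Shannon's equation for symbols of unequal duration \cite{Shannon}. The number $\mathcal N(\omega)$ of words of weight at most $\omega\geq0$ satisfies
\begin{equation}\label{count}
\lambda^{\omega-1-\alpha}\leq\mathcal N(\omega)\leq(\omega+1)\lambda^\omega .
\end{equation}
The upper bound holds because $\sum_{|\eta|=k}\lambda^{-w(\eta)}=1$ for each $k$. The lower bound is trivial for $\omega<1+\alpha$, and it extends by induction using $\mathcal N(\omega)\geq\mathcal N(\omega-1)+m\mathcal N(\omega-1-\alpha)$.

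\subsection{Derivatives of the output}

The following is a weighted version of the formula for output derivatives in \cite{WS}. Introduce commuting variables $z_{i,k}$, $1\leq i\leq m$, $0\leq k\leq s$, which stand for $u_i^{(k)}$. For a polynomial $f$ in $X$ with coefficients in $\R[z]$, put
\[
\partial_{i,k}f=\frac{\partial f}{\partial z_{i,k}},\qquad\partial_{i,-1}f=fx_i,\qquad
\cD f=fx_0+\sum_{i=1}^m\sum_{k=0}^sz_{i,k}\,\partial_{i,k-1}f .
\]
Define $f_\emptyset=1$, $f_{\xi x_0}=\cD f_\xi$, and $f_{\xi x_i}=f_\xi x_i$ for $i\geq1$.

\begin{lem}\label{jets}
For $-1\leq k\leq s$, the polynomial $\partial_{i,k}f_\xi$ is a sum of at most $\binom{|\xi|}{k+1}$ terms $f_{\xi'}$, each with $w(\xi')=w(\xi)+\alpha-k$.
\end{lem}

\begin{proof}
For $k=-1$ this is the definition. For $k\geq0$, use induction on $|\xi|$, starting from $\partial_{i,k}1=0$. The operator $\partial_{i,k}$ commutes with right multiplication by a letter, which settles words ending in an input letter. For the other words,
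\[
\partial_{i,k}f_{\xi x_0}=\cD\partial_{i,k}f_\xi+\partial_{i,k-1}f_\xi .
\]
All terms on the right have weight $w(\xi)+1+\alpha-k$, and Pascal's rule bounds their number.
\end{proof}

Let $u\in C^\alpha[0,T]$, $ML(u)<1$ and $c\in\ell_{\infty,M}$. For $a\in\R^m$, put
\[
y_\xi(t,a)=\big(c,\,f_\xi(z)P[u](t)\big)\quad\text{at}\quad z=(u(t),\ldots,u^{(s-1)}(t),a),
\]
where $z=a$ if $s=0$. Then $y_\emptyset=F_c[u]$, and \eqref{chen} gives
\begin{equation}\label{deriv}
\frac{\partial y_\xi}{\partial t}=y_{\xi x_0}+\sum_{i=1}^m\big(u_i^{(s)}(t)-a_i\big)\big(c,(\partial_{i,s-1}f_\xi)P\big),\qquad
\frac{\partial y_\xi}{\partial a_i}=\big(c,(\partial_{i,s}f_\xi)P\big).
\end{equation}

\subsection{Self-similar pulse trains}

Fix $B>0$ and put $\rho=\min\{1,B\}/3$. A \emph{pulse} is a $C^\infty$ input $v$ on a compact interval which vanishes near both endpoints and has $[v^{(s)}]_\beta\leq\rho$. A \emph{train} is a finite concatenation of pulses. Dilations and concatenations of trains are trains. A pulse of duration $\tau$ obeys $|v^{(k)}|\leq\rho\tau^{\alpha-k}$ for $k\leq s$. Write $P_v$ for the Chen series of a train at its final time.

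Let $\deg$ denote either the weight or the length, as both choices will be needed. Fix an integer $r>2+\alpha$, and put
\[
\cS_r=\{\zeta:\deg\zeta\leq r\},\qquad N=|\cS_r|,\qquad D=2N .
\]

\begin{lem}\label{cell}
There is a constant $\kappa\geq1$, depending only on $m,\alpha,\rho,r$ and $\deg$, with the following property. For every train $b$ of duration $1$, there is a train $v$ of duration $D$ with $|v|\leq1$ which contains copies of $b$ starting at times $0=t_1<\cdots<t_N$. Moreover, for each $\zeta\in\cS_r$ there are reals $k_i$ with $\sum_i|k_i|\leq\kappa$ such that
\[
Y:=\sum_{i=1}^Nk_iP[v](t_i)=\zeta+(\text{words outside }\cS_r).
\]
If $\zeta=\emptyset$, then $Y=1$.
\end{lem}

\begin{proof}
Let $\pi$ delete the words outside $\cS_r$. They span an ideal, so $\pi$ is a homomorphism onto an algebra $\mathcal A$ of dimension $N$. Elements of $\mathcal A$ with constant term $1$ are invertible.

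First, the span $V$ of the elements $\pi P_v$, over trains of duration at most $1$, is all of $\mathcal A$. Indeed, if $v$ is any train, then $\delta_h\pi P_v\in V$ for all small $h$ by \eqref{dil}. Distinct powers of $h$ are linearly independent, so $V$ contains each weight-homogeneous component of $\pi P_v$, and hence $\pi P_v$ itself. By \eqref{chen}, $V$ is therefore a subalgebra. The zero input shows that $1,x_0\in V$. Take a pulse in channel $i$ with nonzero integral. Its component of weight $1+\alpha$ is a nonzero multiple of $x_i$, plus a multiple of $x_0^{1+\alpha}$ if $\alpha$ is an integer. Thus $x_i\in V$ and $V=\mathcal A$.

Fix trains $v_1,\ldots,v_N$ of duration at most $1$ such that the $\pi P_{v_l}$ form a basis. Let $\mathcal K\subset\mathcal A$ be the compact set of elements with constant term $1$ and all coefficients in $[-1,1]$. For $g\in\mathcal K$ and indices $l_1,\ldots,l_{N-1}$, put
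\[
g_1=1,\qquad g_{i+1}=(\pi P_{v_{l_i}})\,g\,g_i .
\]
Since $gg_i$ is invertible, the $N$ candidates for $g_{i+1}$ span $\mathcal A$. The indices can therefore be chosen successively so that $g_1,\ldots,g_N$ is a basis. Consequently, the maximum of $|\det(g_1,\ldots,g_N)|$ over all choices of indices is a positive continuous function of $g\in\mathcal K$. It has a positive minimum. For the maximizing choice, Cramer's rule then bounds the coordinates of each $\zeta$ uniformly in $g$.

Now take $g=\pi P_b\in\mathcal K$, concatenate $b,v_{l_1},b,\ldots,v_{l_{N-1}},b$, and extend by zero to duration $D$. The resulting train has $\pi P[v](t_i)=g_i$. For $\zeta=\emptyset$, the coordinates are $(1,0,\ldots,0)$.
\end{proof}

Let $b_0$ be the zero input on $[0,1]$. Apply the lemma with $b=b_{l-1}$ and put $b_l=\delta_{1/D}v$, which is again a train of duration $1$.

Given $\zeta_1,\ldots,\zeta_j\in\cS_r$, let $Y_l$ be the series that step $l$ provides for $\zeta_l$. Put $\zeta_0=\emptyset$ and $Y_0=\int_0^1e^{tx_0}dt$. Then $|Y_l|_1\leq A:=\kappa e^{dD}$ for all $l$. Starting from $\varphi_0=1$ on $[0,1]$, and extending by zero outside $[0,1]$, define
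\[
\varphi_l(t)=D\sum_ik_i\,\varphi_{l-1}(Dt-t_i)
\]
with the times and coefficients of step $l$. By \eqref{chen} and \eqref{dil}, the series $Z_l=\int_0^1\varphi_l(t)P[b_l](t)\,dt$ satisfy $Z_l=\delta_{1/D}(Z_{l-1}Y_l)$. Hence
\begin{equation}\label{product}
Z_j=\delta_{h_0}(Y_0)\,\delta_{h_1}(Y_1)\cdots\delta_{h_j}(Y_j),\qquad\|\varphi_j\|_\infty\leq(\kappa D)^j,
\end{equation}
where $h_l=D^{-(j+1-l)}$ for $l\geq1$ and $h_0=h_1$.

\subsection{The extremal input}

For all integers $r>2+\alpha$ and $j\geq1$, put $\tau=\tau_02^{-r}j^{-3}$ and form the following segments.
\begin{itemize}
\item One \emph{weight segment} $\delta_\tau b_j$, where $b_j$ is built with $\deg=w$.
\item If $\alpha\leq1$, one \emph{length segment} for each $1\leq i\leq m$ and each $a=l\rho\tau/(rj)$, $l=0,1,\ldots,rj$. It consists of three parts of duration $\tau$. The input rises linearly from $0$ to $ae_i$, then equals $ae_i+\delta_\tau b_j$, and then returns linearly to $0$. Here $e_i$ is the $i$th unit vector, and $b_j$ is built with $\deg$ equal to the length.
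\end{itemize}
The durations are summable. Choose $\tau_0$ so that their sum is at most $\min\{1,T\}$. Concatenate the segments in any enumeration and extend by zero to $[0,T]$. Call the result $u^*$. It depends only on $m,\alpha,T$ and $B$.

The pulses in $u^*$ have disjoint supports, and their derivatives of order at most $s$ tend to zero with their durations. They therefore add up to a $C^s$ function. Comparing with the endpoints of the pulses bounds its seminorm by $2\rho$. The piecewise linear part, present only when $\alpha\leq1$, has $C^\alpha$ norm at most $\rho$. Thus $\|u^*\|_{C^\alpha}\leq B$.

Let $\sigma_{i,a}$ be the automorphism that sends $x_0$ to $x_0+ax_i$ and fixes the other letters. By \eqref{chen}, $P[ae_i+v]=\sigma_{i,a}P[v]$. Suppose the part $ae_i+\delta_\tau b_j$ of a segment starts at $t_0$, with $a=0$ for a weight segment, and let $G=P[u^*](t_0)$. Given a polynomial $p$, define a polynomial $q$ by
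\begin{equation}\label{local}
(q,\xi)=\tau^{w(\xi)}\big(p,\sigma_{i,a}(\xi)G\big).
\end{equation}
Then $F_q[b_j](t)=F_p[u^*](t_0+\tau t)$ on $[0,1]$, and so
\begin{equation}\label{localnorm}
\|F_q[b_j]\|_1\leq\tau^{-1}\|F_p[u^*]\|_1 .
\end{equation}

\section{Main Conditioning Theorems}

The full series to output map is treated first. The best finite set of regressors is identified next, and truncation by word length comes last. Throughout, $m,\alpha,T$ and $B$ are fixed, and $\lambda$ is given by \eqref{root}.

\begin{thm}[series to output compactness]\label{widths}
Let $\alpha>0$, $M>0$ and $1\leq\mathfrak q\leq\infty$. If $u\in C^\alpha[0,T]$ and $ML(u)<1$, then as $n\to\infty$
\[
\ln a_n(\Psi(u))\leq-\frac{(\ln n)^2}{2\ln\lambda}+O(\ln n\,\ln\ln n).
\]
If $ML(u^*)<1$, then
\[
\ln a_n(\Psi(u^*))=-(1+o(1))\frac{(\ln n)^2}{2\ln\lambda}.
\]
\end{thm}

The proof rests on two lemmas, one for each direction. Given a subspace $V\subseteq\ell_{\infty,M}$, call a word $\xi$ \emph{active} if $y_\xi$ is not identically zero for some $c\in V$.

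\begin{lem}\label{compress}
Let $\|u\|_{C^\alpha}\leq B$, $ML(u)<1$ and $\mu>1$, and let $K\geq2$ be an integer. Suppose that for each $0\leq\omega\leq K$, at most $A_0\mu^\omega$ active words have weight at most $\omega$. Then there are at most $(T+1)A_0K\mu^{K+1}$ bounded linear functionals such that every $c\in V$ annihilated by all of them satisfies
\[
\|F_c[u]\|_\infty\leq\mu^{-K^2/2}K^{CK}\|c\|_M .
\]
The constant $C$ depends only on $m,\alpha,B,M$ and a lower bound for $1-ML(u)$.
\end{lem}

\begin{proof}
Put $h_\xi=\min\{1,\mu^{w(\xi)-K}\}$. For each active $\xi$ with $w(\xi)<K$, impose the conditions
\[
y_\xi\big(t',u^{(s)}(t')\big)=0,\qquad t'\in h_\xi\mathbb N_0\cap[0,T].
\]
For inactive words they hold automatically. For $k=0,\ldots,K-1$, at most $A_0\mu^{k+1}$ active words have $k\leq w(\xi)<k+1$, and each requires at most $(T+1)\mu^{K-k}$ conditions. This gives the stated count.

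Suppose $c$ satisfies the conditions. Let $S_\xi$ be the supremum of $|y_\xi|$ over
\[
\Omega_\xi=\{(t,a):0\leq t\leq T,\ |a-u^{(s)}(t)|\leq Bh_\xi^\beta\}.
\]
These sets increase with the weight. Let $w(\xi)<K$ and $(t,a)\in\Omega_\xi$, and let $t'$ be the last grid point with $t'\leq t$. The two straight segments
\[
(t',u^{(s)}(t'))\longrightarrow(t,u^{(s)}(t'))\longrightarrow(t,a)
\]
lie in $\Omega_\xi$, and $y_\xi$ vanishes at the starting point. Integrating \eqref{deriv} along them and using Lemma~\ref{jets} gives
\[
S_\xi\leq h_\xi S_{\xi x_0}+mBK^sh_\xi^{1+\beta}\max_{\xi'}S_{\xi'}+2mBK^{s+1}h_\xi^\beta\max_{\xi''}S_{\xi''},
\]
where $w(\xi')=w(\xi)+1+\beta$ and $w(\xi'')=w(\xi)+\beta$. An empty maximum is zero. In each term, the power of $h_\xi$ equals the increase in weight.

Starting from the empty word, there is thus a chain $\xi_0,\ldots,\xi_l$ with weights $0=\omega_0<\cdots<\omega_{l-1}<K\leq\omega_l$, whose increments lie in $[\beta,2]$, such that
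\[
S_\emptyset\leq(1+3mBK^{s+1})^l\;\mu^{-\sum_{k<l}(K-\omega_k)(\omega_{k+1}-\omega_k)}\;S_{\xi_l}.
\]
Here $l\leq K/\beta+1$. The sum in the exponent is at least $\int_0^K(K-\omega)\,d\omega=K^2/2$.

It remains to bound $S_{\xi_l}$. Since $|\xi_l|\leq K+2$, the polynomial $f_{\xi_l}$ has degree at most $K+2$ in $z$ and in $X$. Each step in its construction multiplies the absolute sum of the coefficients by at most $d+K+2$. On $\Omega_{\xi_l}$, all variables $z_{i,k}$ are bounded by $2B$. Hence \eqref{shift} gives $S_{\xi_l}\leq K^{O(K)}\|c\|_M$. Finally, $\|F_c[u]\|_\infty\leq S_\emptyset$.
\end{proof}

For the second lemma, fix $r$ and $j$, and let $\xi(k)$ be the $k$th letter of $\xi$ from the left. For $|\xi|\leq rj$, define
\[
\nu_k=j+1-\lceil k/r\rceil,\qquad W(\xi)=\sum_{k=1}^{|\xi|}\nu_k\,w(\xi(k)).
\]
Note that $\sum_{k=1}^{rj}\nu_k=rj(j+1)/2$.

\begin{lem}\label{recover}
The following hold for $j\geq2$, with implied constants independent of $j$, $q$ and $\xi$.
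\begin{enumerate}
\item[(a)] If $\deg=w$ and $q$ is supported on words of weight at most $j(r-1-\alpha)$, then
\[
|q|_\infty\leq e^{O(j\ln j)}D^{rj(j+1)/2}\,\|F_q[b_j]\|_1 .
\]
\item[(b)] If $\deg$ is the length and $q$ is supported on $X^{\leq rj}$, then for $|\xi|\leq rj$
\[
|(q,\xi)|\leq e^{O(j\ln j)}D^{W(\xi)}\,\|F_q[b_j]\|_1 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Assume $q\neq0$. Choose $\epsilon\in(0,1]$ so that all words outside $\cS_r$ have degree at least $r+\epsilon$, and put $\Lambda=(3A(j+1))^{1/\epsilon}$. Set $\theta(\xi)=1$ in case (a) and $\theta(\xi)=D^{-W(\xi)}$ in case (b). Let $Q$ be the maximum of $\Lambda^{\deg\xi}\theta(\xi)|(q,\xi)|$ over the support of $q$, attained at $\eta$.

Factor $\eta=\zeta_1\cdots\zeta_j$ by repeatedly removing the longest prefix that lies in $\cS_r$, adding empty factors at the end if necessary. In case (a), each factor before the last nonempty one has weight greater than $r-1-\alpha$, so $j$ factors suffice. In case (b), each such factor has length $r$. Form $Z_j$ for these factors. By \eqref{product},
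\begin{equation}\label{expand}
(q,Z_j)=\sum_{\xi_0,\ldots,\xi_j}(q,\xi_0\cdots\xi_j)\prod_{l=0}^j(Y_l,\xi_l)\,h_l^{w(\xi_l)} .
\end{equation}
The tuple $(\zeta_0,\ldots,\zeta_j)$ contributes $h_*(q,\eta)$, where $h_*=\prod_lh_l^{w(\zeta_l)}$.

Every nonzero term of \eqref{expand} satisfies, with $\xi=\xi_0\cdots\xi_j$,
\begin{equation}\label{scale}
\prod_lh_l^{w(\xi_l)}\leq h_*\,\theta(\xi)/\theta(\eta).
\end{equation}
In case (a), this holds because $w(\xi_l)\geq w(\zeta_l)$. In case (b), $h_*=\theta(\eta)$. If $l\geq1$ and $\xi_l$ is nonempty, then $Y_l\neq1$, so $\zeta_l$ is nonempty. It follows that $\xi_1,\ldots,\xi_{l-1}$ all have length at least $r$. The letters of $\xi_l$ therefore occupy positions $k>r(l-1)$ in $\xi$, where $h_l\leq D^{-\nu_k}$. Also $h_0\leq D^{-\nu_k}$ for all $k$. Multiplying over the letters proves \eqref{scale}.

By \eqref{scale} and the choice of $\eta$, each term of \eqref{expand} is bounded in absolute value by
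\[
h_*|(q,\eta)|\prod_l|(Y_l,\xi_l)|\,\Lambda^{\deg\zeta_l-\deg\xi_l}.
\]
Every word of $Y_l$ other than $\zeta_l$ has degree at least $\deg\zeta_l+\epsilon$. So the products above sum to at most $(1+A\Lambda^{-\epsilon})^{j+1}\leq e^{1/3}<3/2$, of which the main tuple accounts for $1$. Thus
\[
\tfrac12h_*|(q,\eta)|\leq|(q,Z_j)|=\Big|\int_0^1\varphi_j\,F_q[b_j]\,dt\Big|\leq(\kappa D)^j\|F_q[b_j]\|_1 .
\]
This gives $Q\leq2\Lambda^{rj}(\kappa D)^j(\theta(\eta)/h_*)\|F_q[b_j]\|_1$. The ratio $\theta(\eta)/h_*$ is at most $D^{rj(j+1)/2}$ in case (a) and equals $1$ in case (b). Since $|(q,\xi)|\leq Q/\theta(\xi)$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{widths}]
For the first claim, apply Lemma~\ref{compress} with any bound for $\|u\|_{C^\alpha}$. Take $V=\ell_{\infty,M}$, $\mu=\lambda$ and $A_0=K+1$, as \eqref{count} permits. Choose the largest $K$ for which the bound on the number of functionals is at most $n$. Then $K=\ln n/\ln\lambda+O(\ln\ln n)$. On a closed subspace $V_n$ of codimension at most $n$,
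\begin{equation}\label{gelfand}
\|F_c[u]\|_\infty\leq\exp\Big(-\frac{(\ln n)^2}{2\ln\lambda}+O(\ln n\,\ln\ln n)\Big)\|c\|_M .
\end{equation}
Lifting an Auerbach basis of the quotient by $V_n$ gives a projection $\Pi$ with kernel $V_n$ and norm at most $2n$. The operator $\Psi(u)\Pi$ has rank at most $n$, and
\[
\|\Psi(u)-\Psi(u)\Pi\|\leq(2n+1)\,\|\Psi(u)|_{V_n}\| .
\]
The factor $2n+1$ is absorbed in the error term.

For the second claim, let $p$ be supported on words of weight at most $K$. Fix $r$ and use the weight segment with $j=\lceil K/(r-1-\alpha)\rceil$. The polynomial $q$ in \eqref{local} is also supported on words of weight at most $K$, and $\tau^{-K-1}=e^{O(j\ln j)}$. Lemma~\ref{recover}(a) and \eqref{localnorm} therefore give
\[
|(p,\xi G)|\leq e^{O(j\ln j)}D^{rj(j+1)/2}\|F_p[u^*]\|_1
\]
for all words $\xi$. Since $(p,\eta)=(p,\eta G^{-1}G)$ and $|G^{-1}|_1\leq e^{L(u^*)}$, the same bound holds for $|p|_\infty$.

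As $K\to\infty$, the logarithm of this constant divided by $K^2$ tends to $r\ln D/(2(r-1-\alpha)^2)$. By \eqref{count}, this limit tends to $\frac12\ln\lambda$ as $r\to\infty$. Because $u^*$ contains the segments for every $r$,
\begin{equation}\label{bernstein}
|p|_\infty\leq\lambda^{K^2/2+o(K^2)}\,\|F_p[u^*]\|_1
\end{equation}
uniformly over such $p$.

Take the least integer $K$ with $\lambda^{K-1-\alpha}>n$. By \eqref{count}, each operator of rank at most $n$ annihilates some such $p\neq0$. Now \eqref{bernstein}, the inequality $\|p\|_M\leq e^{1/M}|p|_\infty$, and H\"older's inequality give $a_n(\Psi(u^*))\geq\lambda^{-K^2/2-o(K^2)}$. This matches the upper bound.
\end{proof}

The same two estimates identify the best set of regressors. No convergence condition is needed, because only polynomials are involved.

\begin{thm}[optimal regressors]\label{best}
Let $\alpha>0$. Uniformly over all sets $\cS$ of $n$ words and all $u$ with $\|u\|_{C^\alpha}\leq B$,
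\[
\emin\Gamma(\cS,u)\leq\exp\Big(-\frac{(\ln n)^2}{\ln\lambda}+O(\ln n\,\ln\ln n)\Big).
\]
If $\cS$ consists of $n$ words of least weight, then
\[
\emin\Gamma(\cS,u^*)=\exp\Big(-(1+o(1))\frac{(\ln n)^2}{\ln\lambda}\Big).
\]
\end{thm}

\begin{proof}
Put $M=1/(2T(1+mB))$, so that $ML(u)\leq1/2$. The subspace $V_{n-1}$ contains a nonzero polynomial $p$ supported in $\cS$. The first claim follows from \eqref{gelfand} and $\|p\|_M\leq e^{1/M}|p|_2$.

By \eqref{count}, the $n$ lightest words have weight at most $K=\lceil\ln n/\ln\lambda+1+\alpha\rceil$. The second claim follows from \eqref{bernstein}, together with $|p|_2\leq\sqrt n\,|p|_\infty$ and $\|F_p\|_1\leq\sqrt T\,\|F_p\|_2$.
\end{proof}

Truncation by length behaves differently. The word $x_1^J$ has weight $(1+\alpha)J$, but the exponent turns out to be governed by the \emph{average} weight of a letter,
\[
\gamma=1+\frac{\alpha m}{m+1}.
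\]
The reason is that a constant offset in the input lets any one letter play the role of the drift.

\begin{thm}[truncation by word length]\label{length}
Let $0<\alpha\leq1$. Uniformly over all $u$ with $\|u\|_{C^\alpha}\leq B$, all but $o(d^J)$ eigenvalues of $\Gamma(X^{\leq J},u)$ are at most
\[
d^{-\gamma J^2+O(J^{5/3})}
\]
as $J\to\infty$. Moreover,
\[
\emin\Gamma(X^{\leq J},u^*)=d^{-\gamma J^2+o(J^2)}.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Here $s=0$, so $f_\xi(z)$ is obtained from $\xi$ by substituting $x_0+\sum_iz_{i,0}x_i$ for $x_0$. Call $\xi\in X^{\leq J}$ \emph{light} if it contains more than $|\xi|/d+J^{2/3}$ letters $x_0$. Hoeffding's inequality \cite{Hoeffding} bounds the probability that a sum of $k$ independent Bernoulli variables exceeds its mean by $t$ by $e^{-2t^2/k}$. So at most $d^ke^{-2J^{1/3}}$ words of length $k$ are light.

Let $V$ consist of the polynomials $p$ supported on $X^{\leq J}$ such that
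\[
(p,f_\xi(z)\zeta)=0\quad\text{for all light }\xi,\text{ all words }\zeta\text{ and all }z\in\R^m .
\]
Only words with $|\zeta|\leq J-|\xi|$ matter. Each pair $(\xi,\zeta)$ gives at most $(J+1)^m$ linear conditions, one for each monomial in $z$. The codimension of $V$ is therefore at most
\[
2J(J+1)^md^Je^{-2J^{1/3}}=o(d^J).
\]

For this $V$, an active word has length at most $J$ and is not light. Hence $w(\xi)\geq\gamma|\xi|-J^{2/3}$. The number of active words of weight at most $\omega$ is then at most $A_0\mu^\omega$, where
\[
\mu=d^{1/\gamma},\qquad A_0=2d^{J^{2/3}}.
\]
Apply Lemma~\ref{compress} with $M=1/(2T(1+mB))$ and $K=\lfloor\gamma(J-2J^{2/3})\rfloor$. It imposes $O(Jd^{J-J^{2/3}})=o(d^J)$ further conditions. On the remaining subspace,
\[
\|F_p[u]\|_\infty\leq d^{-\gamma J^2/2+O(J^{5/3})}|p|_2 .
\]
The min-max principle proves the first claim.

\emph{Lower bound.} Fix $r$. Increasing $J$ by less than $r$, assume that $J=rj$. Implied constants may now depend on $r$. Let $p$ be supported on $X^{\leq J}$, and put $\Theta=\|F_p[u^*]\|_1$ and $L=L(u^*)$. At the length segment with parameters $(r,j,i,a)$, Lemma~\ref{recover}(b), \eqref{local} and \eqref{localnorm} give
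\begin{equation}\label{station}
\big|\big(p,\sigma_{i,a}(\xi)G\big)\big|\leq e^{O(J\ln J)}D^{W(\xi)}\Theta,\qquad|\xi|\leq J .
\end{equation}
The left side vanishes for $|\xi|>J$. The series $G$ depends on the segment, so it must be removed before different segments are combined.

Fix $\eta\in X^{\leq J}$. Since there are $d$ letters, some letter $x_i$ occupies a set $I$ of positions in $\eta$ with
\[
\sum_{k\in I}\nu_k\geq\frac1d\sum_{k\leq|\eta|}\nu_k .
\]
Put $K_1=\lceil\sqrt J\rceil$. Let $\xi$ be any word with $|\eta|\leq|\xi|\leq\min\{J,|\eta|+K_1\}$ that has $x_0$ in all positions of $I$. Then
\begin{equation}\label{cheap}
W(\xi)\leq W_*:=\gamma rj(j+1)/2+2jK_1 .
\end{equation}

Suppose first that $i\geq1$. Let $\eta_a$ be obtained from $\eta$ by replacing the letters in the positions $I$ with $x_0+ax_i$. Then $\sigma_{i,a}^{-1}(\eta_a)$ is a combination of words of length $|\eta|$ with $x_0$ in all positions of $I$. Both it and $\eta_a$ have $|\cdot|_1$-norm at most $2^J$.

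Let $H$ be the truncation of $G^{-1}$ to words of length at most $K_1$, so that $|\sigma_{i,a}^{-1}(H)|_1\leq2^{K_1}e^L$. Applying \eqref{station} and \eqref{cheap} to the words of $\sigma_{i,a}^{-1}(\eta_aH)$ yields
\[
|(p,\eta_aHG)|\leq e^{O(J\ln J)}D^{W_*}\Theta .
\]
The series $HG-1=(H-G^{-1})G$ involves only words longer than $K_1$, and its $|\cdot|_1$-norm is at most $e^{2L}$. With $p_k=\max_{|\xi|\geq k}|(p,\xi)|$, it follows that
\begin{equation}\label{tilted}
|(p,\eta_a)|\leq e^{O(J\ln J)}\big(D^{W_*}\Theta+p_{|\eta|+K_1}\big).
\end{equation}

As a polynomial in $a$, $\eta_a$ has degree $|I|$ and leading coefficient $\eta$. The available offsets are $a=l\varrho$, $0\leq l\leq J$, where $\varrho=\rho\tau/J$. Thus
\[
\eta=\frac1{|I|!\,\varrho^{|I|}}\sum_{l=0}^{|I|}(-1)^{|I|-l}\binom{|I|}{l}\,\eta_{l\varrho}.
\]
The coefficients have absolute sum at most $(2/\varrho)^J=e^{O(J\ln J)}$. So \eqref{tilted} also holds with $\eta$ in place of $\eta_a$. If $i=0$, the argument for \eqref{tilted} applies directly to $\eta$ at a length segment with $a=0$.

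Taking the maximum over $|\eta|\geq k$ gives
\[
p_k\leq e^{O(J\ln J)}\big(D^{W_*}\Theta+p_{k+K_1}\big).
\]
Since $p_k=0$ for $k>J$, at most $\sqrt J+1$ iterations lead to
\[
|p|_\infty=p_0\leq e^{O(J^{3/2}\ln J)}D^{\gamma J^2/(2r)}\,\Theta .
\]
Here $D\leq4d^r$, and $r$ may be taken arbitrarily large. Hence $|p|_2\leq d^{\gamma J^2/2+o(J^2)}\|F_p[u^*]\|_2$ uniformly in $p$. Together with the upper bound, this proves the second claim.
\end{proof}

\begin{example}\label{gap}
Let $0<\alpha\leq1$ and $n=|X^{\leq J}|$. By Theorem~\ref{length}, the best smallest eigenvalue for truncation by length is $\exp(-(1+o(1))\gamma(\ln n)^2/\ln d)$. The strict inequality of arithmetic and geometric means, applied to \eqref{root}, gives $1>d\lambda^{-\gamma}$. Thus
\[
\frac{\gamma}{\ln d}>\frac1{\ln\lambda},
\]
and truncation by length does not reach the optimum of Theorem~\ref{best}. For one rate-limited input, $m=\alpha=1$, the number $\lambda$ is the golden ratio and $\gamma=3/2$. The coefficient of $-(\ln n)^2$ is then $2.078\ldots$ for truncation by weight and $2.164\ldots$ for truncation by length.
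\end{example}

\begin{example}
Suppose a polynomial model supported in $\cS$ is fitted by least squares to one output record. A disturbance of $L_2$ norm $\varepsilon$ changes the coefficients by $\varepsilon/\sqrt{\emin\Gamma(\cS,u)}$ in the worst case. By Theorem~\ref{best}, the largest number of coefficients for which this error can be kept below $1$, over all choices of words and all inputs with $\|u\|_{C^\alpha}\leq B$, is
\[
\exp\Big((1+o(1))\sqrt{2\ln\lambda\,\ln(1/\varepsilon)}\Big),\qquad\varepsilon\to0 .
\]
The duration $T$ and the bound $B$ do not affect the leading term, while the smoothness $\alpha$ does.
\end{example}

\begin{example}
The root $\lambda$ decreases to $1$ as $\alpha\to\infty$. So if $u\in C^\infty[0,T]$ and $ML(u)<1$, Theorem~\ref{widths} gives $\ln a_n(\Psi(u))/(\ln n)^2\to-\infty$. This applies to the smooth universal inputs of \cite{SW}. They distinguish all analytic systems, but in this sense they are worse conditioned than the extremal input of every finite H\"older class.
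\end{example}

\section{Conclusions}

For $C^\alpha$ inputs satisfying the convergence condition, the series to output map of \cite{DGS} was shown to be compact, and the best possible leading term of $\ln a_n$ was found for every $\alpha>0$. The same constant governs the best conditioned finite models, which are obtained by ordering the words by weight. For $0<\alpha\leq1$, truncation by length was shown to have a different exponent, which is sharp and strictly worse. All of these rates are asymptotic. The lower bounds use a compactness argument and give no explicit rate for their $o(1)$ terms. The exact exponent for truncation by length is not determined here when $\alpha>1$.

\end{document}
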